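# A SHORT PROOF OF THE FINITE-SAMPLE FDR BOUND FOR CLEANREF-LFDR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A benchmark that overlaps a language model's training data can be filtered before evaluation. CleanRef-LFDR does this using only a clean reference sample, and its main theorem bounds the false discovery rate (FDR) of the retained set in finite samples. The original proof needs two leave-one-out comparisons and a separate probabilistic argument that the retained set is large. We give a proof that needs neither. One deterministic inequality bounds the excess risk of the retained set by the average error of the estimated risks. A second bounds this error by the errors of the proportion and density estimates. The only inputs beyond elementary calculus and probability are the Dvoretzky–Kiefer–Wolfowitz inequality and the convolution rule for Gaussians. We recover the full theorem with an explicit constant, and the bandwidth may now depend on both samples.

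## 1 INTRODUCTION

Test items seen during training can inflate the measured performance of a language model. Detection scores identify such items imperfectly, so it is natural to control the FDR (Benjamini & Hochberg, 1995), which here is the expected fraction of contaminated items among those kept. Anonymous (2027), henceforth the *source paper*, introduces CleanRef-LFDR for this purpose. The procedure estimates each item's probability of contamination and keeps as many items as it can while these estimates average at most $\alpha$. Theorem 2 of that paper bounds the FDR by $\alpha$ plus four error terms.

Two difficulties account for much of its proof. **The denominator is random:** a small average error over all items may be a large error over a small retained set. The source paper therefore proves that the retained set has linear size with high probability. **The data are reused:** the estimated density ratio is evaluated at the points used to fit it, and the true density has no positive lower bound. The source paper treats this by leaving one point out, once for each sign of the error.

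We show that both difficulties can be resolved for each realization of the data. For the first, the selection rule keeps every item whose estimated risk is at most $\alpha$. Any shortage of retained low-risk items can thus be charged to the estimation error itself. For the second, an interval containing many observations also has a large density estimate. The count cancels when we divide by that estimate, so no independence is needed.

The paper makes three contributions:

- **Deterministic reduction.** Two short inequalities (Lemmas 3 and 4) replace both leave-one-out comparisons and the retention argument.
- **Simpler estimation bounds.** A step function controls the proportion estimate, and a convolution identity reduces a random bandwidth to a fixed one (Lemmas 1 and 2).
- **The full guarantee.** We obtain the same four error terms, with an explicit constant and a weaker condition on the bandwidth. No result of the source paper is assumed.

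## 2 RELATED WORK

**Selection by local FDR.** The two-group model is described by Efron (2008), and the selection rule is that of Sun & Cai (2007). Marandon et al. (2022) bound the excess error of an analogous plug-in rule in parametric mixtures, under continuity and VC-dimension conditions. It is known that the rule selects at least as much as thresholding at $\alpha$; see Abraham et al. (2022, Section 1.3.2). Lemma 4 turns this observation into an error bound. The closest work is the source paper, which contains the only earlier proof of its theorem known to us.

**Mixture proportions.** The projection estimator is due to Patra & Sen (2016). They also show that its criterion is convex and is small at the true proportion. Lin & Long (2018) prove consistency when the known component is replaced by a sample. The source paper uses convexity to extend its local separation condition to a global one, and we keep that step.

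**Kernel estimates.** The counting argument in Lemma 3 adapts the covering idea from distribution-free kernel regression (Devroye & Wagner, 1980; Spiegelman & Sacks, 1980). We combine it with an elementary Sobolev inequality, applied interval by interval as in Gallagher (1967). The Gaussian convolution identity underlies the scale-space view of smoothing (Chaudhuri & Marron, 2000). The $L^1$ bias and variance calculations at a fixed bandwidth are classical (Devroye & Györfi, 1985) and also appear in the source paper.

## 3 PROBLEM FORMULATION

As in the source paper, the model and the scoring function are fixed, and all probabilities are conditional on them. We observe a clean reference sample with scores $Y_1,\dots,Y_m$, together with candidate scores $W_1,\dots,W_n$. Put $N=\min(m,n)$. Candidate $i$ has a hidden label $Z_i$, which is $0$ if it is clean and $1$ if it is contaminated. Given $Z_i=z$, its score has cumulative distribution function (CDF) $F_z$.

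Write $\pi=\Pr(Z_i=0)\in(0,1)$ and $\eta=1-\pi$. A candidate score then has CDF

$$F=\pi F_0+\eta F_1. \tag{1}$$

The corresponding densities are $f,f_0,f_1$. Fix a level $\alpha\in(0,1)$. The error of a retained set $R\subseteq\{1,\dots,n\}$ is

$$\mathrm{FDR}(R)=\mathbb E\left[\frac{\sum_{i\in R}Z_i}{|R|\vee1}\right].$$

We write $x_+=\max(x,0)$, and $\|\cdot\|_1$ is the $L^1$ norm for Lebesgue measure.

## 4 METHOD

This section recalls the procedure of the source paper.

### 4.1 Local Contamination Risk

The posterior probability of contamination is $r(w)=\Pr(Z_i=1\mid W_i=w)\in[0,1]$. We set $r=1$ where $f=0$. By Bayes' rule,

$$\pi f_0=(1-r)f,\qquad \eta f_1=rf. \tag{2}$$

### 4.2 Estimating the Risk

**Clean proportion.** Let $\widehat F_0$ and $\widehat F$ be the empirical CDFs of the reference and candidate scores, and let $x_1\le\dots\le x_n$ be the sorted candidate scores. Given a tolerance $\tau_n>0$, call $\gamma\in(0,1]$ *feasible* if there are $0\le g_1\le\dots\le g_n\le1$ with

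$$\frac1n\sum_{i=1}^n\Big[\frac in-(1-\gamma)\widehat F_0(x_i)-\gamma g_i\Big]^2\le\tau_n^2. \tag{3}$$

The value $\gamma=1$ is always feasible. Let $\widehat\gamma$ be the infimum of the feasible values, and put $\widehat\pi=1-\widehat\gamma$.

**Densities and risks.** Let $K$ be the standard Gaussian density and $K_s(w)=s^{-1}K(w/s)$. For a bandwidth $\sigma>0$, define the kernel density estimates (KDEs) and the estimated risk by

$$\widehat f_0(w)=\frac1m\sum_{j=1}^mK_\sigma(w-Y_j),\qquad \widehat f(w)=\frac1n\sum_{i=1}^nK_\sigma(w-W_i),\qquad \widehat r=1-\min\Big\{\frac{\widehat\pi\widehat f_0}{\widehat f},1\Big\}.$$

### 4.3 Selection

Order the candidates by increasing $\widehat r(W_i)$, breaking ties without using the labels. The retained set $R$ is the longest initial segment, possibly empty, such that

$$\sum_{i\in R}\widehat r(W_i)\le\alpha|R|. \tag{4}$$

## 5 THEORETICAL GUARANTEES

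We state the assumptions and the theorem here. Appendix A contains the complete proof. The first two assumptions are those of the source paper.

**Assumption 1 (Sampling).** *The $Y_j$ are IID with CDF $F_0$. The pairs $(W_i,Z_i)$ are IID from the model of Section 3 and are independent of the reference sample.*

**Assumption 2 (Irreducibility and separation).** *The CDFs $F_0$ and $F$ are continuous. There are no $\lambda\in(0,1]$ and CDF $G$ with $F_1=\lambda F_0+(1-\lambda)G$. There are $\kappa>0$ and $t_0\in(0,\eta)$ such that, for every CDF $G$ and every $\gamma\in[\eta-t_0,\eta)$,*

$$\|F-(1-\gamma)F_0-\gamma G\|_{L^2(F)}\ge\kappa(\eta-\gamma). \tag{5}$$

**Assumption 3 (Smoothness and bandwidth).** *Each $g\in\{f_0,f\}$ is twice continuously differentiable, with $\|g''\|_1\le L$ and $\int w^2g(w)\,dw\le V$. The bandwidth $\sigma$ is a measurable function of the reference sample and the candidate scores. It lies in $[uh,vh]$, where $0<u\le v$ are fixed and $h\in(0,1]$ is deterministic.*

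The source paper also requires that $h\ge1/N$ and that $\sigma$ not depend on the candidate scores. We use neither restriction.

**Theorem 1 (Finite-sample FDR bound).** *Under Assumptions 1–3, the number $p=\Pr\{r(W_1)\le\alpha/2\}$ is positive, and*

$$\mathrm{FDR}(R)\le\alpha+C\left\{\frac{\tau_n+N^{-1/2}}{\kappa}+h^2+\frac1{\sqrt{Nh}}+\exp\Big(-\frac{N\tau_n^2}{8}\Big)\right\}, \tag{6}$$

*where*

$$C=\frac{200}{\alpha p}\Big(\frac1\pi+Lv^2+B\Big),\qquad B=\sqrt{\frac{1+V+u^2}{u}}.$$

*In particular, $\limsup_{m,n\to\infty}\mathrm{FDR}(R)\le\alpha$ whenever $h\to0$, $Nh\to\infty$, $\tau_n\to0$ and $N\tau_n^2\to\infty$.*

This contains Theorem 2 of the source paper. The constant depends on the same quantities as there, namely $\alpha,p,\pi,L,V,u,v$. It does not depend on $m,n,h,\tau_n,\kappa$ or $t_0$.

The proof measures density errors in the norm

$$\|\varphi\|_{(\sigma)}=\|\varphi\|_1+\sigma\|\varphi'\|_1.$$

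Let $T\ge0$ be the amount by which the average true risk over $R$ exceeds $\alpha$. Lemmas 3 and 4 show that, for every realization of the data,

$$\begin{aligned}
T\cdot\frac1n\sum_{i=1}^n\big(\alpha-r(W_i)\big)_+&\le\frac1n\sum_{i=1}^n|\widehat r(W_i)-r(W_i)|\\
&\le10|\widehat\pi-\pi|+5\|\widehat f_0-f_0\|_{(\sigma)}+5\|\widehat f-f\|_{(\sigma)}.
\end{aligned} \tag{7}$$

The factor multiplying $T$ is an IID average with positive mean. Lemmas 1 and 2 bound the terms on the right, and the theorem follows by taking expectations.

## 6 COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists the arguments that are replaced. The main saving is in the last two rows. Because Eq. (7) holds for every realization, we never track the dependence between the estimators and the evaluation points, and we need no tail bound for $|R|$.

Table 1: The two proofs, step by step. Section numbers in the middle column refer to the source paper.

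| Step | Source paper | This paper |
|---|---|---|
| Empirical to population projection | Stieltjes symmetry identity, Cramér–von Mises identity, reduction to continuous CDFs (A.1) | One step function (Lemma 1) |
| Random bandwidth | Differentiation in the bandwidth, a second variance bound, integration over bandwidths (A.3) | One convolution identity (Lemma 2) |
| Risk error at the data | Two leave-one-out comparisons, a ratio inequality proved by cases, truncation to a bounded set (A.4, A.5) | Counting points in intervals (Lemma 3) |
| Random denominator | A witness subset, Chernoff and Markov bounds, a union of three bad events, a split on the size of $R$ (A.5, A.6) | Combining two one-line inequalities (Lemma 4) |

The two proofs share the posterior formula for the FDR, the positivity of $p$, the convexity and feasibility observations, the empirical CDF bound, and the fixed-bandwidth KDE calculation. The derivative in our norm costs one additional first-order Taylor bound.

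## 7 CONCLUSION AND LIMITATIONS

The FDR guarantee for CleanRef-LFDR follows from the deterministic bound (7) and two elementary estimation bounds. Lemma 4 uses nothing about how the risks are estimated, so it applies to other plug-in versions of the same selection rule.

We have not improved the rate or optimized the constant, and the bound is not numerically informative at benchmark sample sizes. Lemma 2 relies on the Gaussian kernel that the procedure prescribes. The source paper's auxiliary bound on $\widehat\pi$ (its Theorem 1) is sharper than our Lemma 1 by a factor $1/\pi$ in one term. This does not affect the main theorem, whose constant depends on $\pi$ in both proofs.

## REFERENCES

Kweku Abraham, Ismaël Castillo, and Étienne Roquain. Empirical Bayes cumulative $\ell$-value multiple testing procedure for sparse sequences. *Electronic Journal of Statistics*, 16(1), 2022. arXiv:2102.00929.

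Anonymous. CleanRef-LFDR: FDR-controlled contamination detection with clean references for LLM evaluation. Under review at ICLR, 2027.

Yoav Benjamini and Yosef Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, 57(1):289–300, 1995.

Probal Chaudhuri and J. S. Marron. Scale space view of curve estimation. *The Annals of Statistics*, 28(2):408–428, 2000.

Luc Devroye and László Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

Luc Devroye and T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics*, 8(2):231–239, 1980.

Bradley Efron. Microarrays, empirical Bayes and the two-groups model. *Statistical Science*, 23(1):1–22, 2008.

P. X. Gallagher. The large sieve. *Mathematika*, 14:14–20, 1967.

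Zhenfeng Lin and James P. Long. A flexible procedure for mixture proportion estimation in positive-unlabeled learning. arXiv:1801.09834, 2018.

Ariane Marandon, Tabea Rebafka, Etienne Roquain, and Nataliya Sokolovska. False membership rate control in mixture models. arXiv:2203.02597, 2022.

Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18(3):1269–1283, 1990.

Rohit Kumar Patra and Bodhisattva Sen. Estimation of a two-component mixture model with applications to multiple testing. *Journal of the Royal Statistical Society, Series B*, 78(4):869–893, 2016.

C. Spiegelman and J. Sacks. Consistent window estimation in nonparametric regression. *The Annals of Statistics*, 8(2):240–246, 1980.

Wenguang Sun and T. Tony Cai. Oracle and adaptive compound decision rules for false discovery rate control. *Journal of the American Statistical Association*, 102(479):901–912, 2007.

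## A PROOFS OF THE THEORETICAL GUARANTEES

Assumptions 1–3 are in force throughout. We quote the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): if $\widehat H$ is the empirical CDF of $k$ IID draws from $H$, then

$$\Pr\{\|\widehat H-H\|_\infty>x\}\le2e^{-2kx^2}\qquad(x>0). \tag{8}$$

For the Gaussian kernel we use $K_s\le1/s$, $\|K_s'\|_1\le1/s$, $K(1)\ge1/5$ and $K_s*K_t=K_{\sqrt{s^2+t^2}}$.

### A.1 Error of the clean-proportion estimate

**Lemma 1 (Proportion error).** *Let $\delta=\|\widehat F-F\|_\infty$ and $\delta_0=\|\widehat F_0-F_0\|_\infty$. Almost surely,*

$$\widehat\pi-\pi\le\frac1\kappa\Big(\tau_n+\frac1n+\frac\delta\pi+\delta_0\Big),$$

*and $\widehat\pi\ge\pi$ whenever $\delta+\delta_0\le\tau_n$.*

*Proof.* Write $U(\gamma,G)=F-(1-\gamma)F_0-\gamma G$. We first extend Eq. (5) to every $\gamma\in(0,\eta)$. Choose $\lambda\in(0,1)$ with $\lambda(\eta-\gamma)\le t_0$, and put

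$$\widetilde\gamma=\lambda\gamma+(1-\lambda)\eta,\qquad \widetilde G=\frac{\lambda\gamma G+(1-\lambda)\eta F_1}{\widetilde\gamma}.$$

Then $U(\widetilde\gamma,\widetilde G)=\lambda U(\gamma,G)$ by Eq. (1), and $\eta-\widetilde\gamma=\lambda(\eta-\gamma)$. Apply Eq. (5) to $(\widetilde\gamma,\widetilde G)$ and divide by $\lambda$. By bounded convergence, the resulting bound holds for every nondecreasing right-continuous $G:\mathbb R\to[0,1]$, since such a function is a pointwise limit of CDFs.

Now let $\gamma<\eta$ be feasible, with $g_1,\dots,g_n$ as in Eq. (3). The intervals

$$I_i=\{x:(i-1)/n\le F(x)<i/n\}$$

each have $F$-probability $1/n$. Set $G=g_i$ on $I_i$, and $G=1$ where $F=1$.

The $x_i$ are almost surely distinct, so $\widehat F$ jumps from $(i-1)/n$ to $i/n$ at $x_i$. Both values are within $\delta$ of $F(x_i)$, and hence so is $F(x)$ for every $x\in I_i$. By Eq. (1), $\pi|F_0(x)-F_0(x_i)|\le|F(x)-F(x_i)|$. Thus, for $x\in I_i$,

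$$|F(x)-i/n|\le1/n,\qquad|F_0(x)-\widehat F_0(x_i)|\le\delta/\pi+\delta_0.$$

On $I_i$, the function $U(\gamma,G)$ therefore differs from the $i$th bracket in Eq. (3) by at most $1/n+\delta/\pi+\delta_0$. The triangle inequality gives

$$\kappa(\eta-\gamma)\le\|U(\gamma,G)\|_{L^2(F)}\le\tau_n+1/n+\delta/\pi+\delta_0.$$

This bound on $\eta-\gamma$ is trivial for $\gamma\ge\eta$. It therefore holds for all feasible $\gamma$, and so for $\eta-\widehat\gamma=\widehat\pi-\pi$.

For the second claim, take $\gamma=\eta$ and $g_i=F_1(x_i)$. The $i$th bracket in Eq. (3) becomes $(\widehat F-F)(x_i)-\pi(\widehat F_0-F_0)(x_i)$. If $\delta+\delta_0\le\tau_n$, then $\eta$ is feasible, so $\widehat\pi\ge\pi$. □

### A.2 KDE error at a random bandwidth

**Lemma 2 (Density error).** *For $(\widehat g,g)=(\widehat f_0,f_0)$ and for $(\widehat g,g)=(\widehat f,f)$,*

$$\mathbb E\|\widehat g-g\|_{(\sigma)}\le2Lv^2h^2+\frac{9B}{\sqrt{Nh}}.$$

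*Proof.* The kernel $K$ has mean zero and variance one. Taylor's formula with integral remainder therefore gives

$$\|K_\sigma*g-g\|_1\le L\sigma^2/2,\qquad\|K_\sigma*g'-g'\|_1\le L\sigma.$$

Since $g''$ is integrable, $g'$ is bounded and $(K_\sigma*g)'=K_\sigma*g'$. Hence $\|K_\sigma*g-g\|_{(\sigma)}\le2Lv^2h^2$.

Let $\widehat g_b$ be the KDE of the same sample at the deterministic bandwidth $b=uh/2$. Put $\rho=K_b*g$, which is its mean, and $t=\sqrt{\sigma^2-b^2}\ge\sigma/2$. Then $\widehat g-K_\sigma*g=K_t*(\widehat g_b-\rho)$. Whatever the value of $\sigma$, it follows that

$$\|\widehat g-K_\sigma*g\|_{(\sigma)}\le(1+\sigma\|K_t'\|_1)\,\|\widehat g_b-\rho\|_1\le3\|\widehat g_b-\rho\|_1.$$

Since $K_b^2\le K_b/b$, we have $\operatorname{Var}\widehat g_b(w)\le\rho(w)/(Nb)$. The density $\rho$ has second moment at most $V+b^2\le V+u^2$. By Cauchy–Schwarz and $\int(1+w^2)^{-1}dw\le4$,

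$$\mathbb E\|\widehat g_b-\rho\|_1\le\frac1{\sqrt{Nb}}\int\sqrt{\rho(w)}\,dw\le\frac2{\sqrt{Nb}}\Big(\int(1+w^2)\rho(w)\,dw\Big)^{1/2}\le\frac{3B}{\sqrt{Nh}}.$$

Adding the bias and fluctuation bounds proves the lemma. □

### A.3 Risk error at the observed scores

**Lemma 3 (Average risk error).** *For every realization of the data,*

$$\frac1n\sum_{i=1}^n|\widehat r(W_i)-r(W_i)|\le10|\widehat\pi-\pi|+5\|\widehat f_0-f_0\|_{(\sigma)}+5\|\widehat f-f\|_{(\sigma)}.$$

*Proof.* We claim that every continuously differentiable $\varphi$ satisfies

$$\frac1n\sum_{i=1}^n\frac{|\varphi(W_i)|}{\widehat f(W_i)}\le5\|\varphi\|_{(\sigma)}. \tag{9}$$

Partition $\mathbb R$ into intervals of length $\sigma$. If such an interval $J$ contains $k\ge1$ of the $W_i$, then $\widehat f\ge kK(1)/(n\sigma)\ge k/(5n\sigma)$ on $J$. These $k$ points therefore contribute at most

$$5\sigma\sup_J|\varphi|\le5\int_J\big(|\varphi|+\sigma|\varphi'|\big)$$

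to the left side of Eq. (9). Summing over $J$ proves the claim.

Truncating $\widehat\pi\widehat f_0/\widehat f$ at $1$ cannot increase its distance from $1-r\in[0,1]$. Since $(1-r)f=\pi f_0$, we get

$$\widehat f\,|\widehat r-r|\le|\widehat\pi\widehat f_0-(1-r)\widehat f|\le|\widehat\pi-\pi|\,\widehat f_0+|\widehat f_0-f_0|+|\widehat f-f|.$$

Apply Eq. (9) to $\widehat f_0$, $\widehat f_0-f_0$ and $\widehat f-f$, and use $\|\widehat f_0\|_{(\sigma)}\le\|K_\sigma\|_{(\sigma)}\le2$. □

### A.4 Stability of the selection rule

**Lemma 4 (Excess risk).** *Write $r_i=r(W_i)$ and $\widehat r_i=\widehat r(W_i)$, and define*

$$T=\Big(\frac{\sum_{i\in R}r_i}{|R|\vee1}-\alpha\Big)_+\in[0,1].$$

*For every realization of the data,*

$$T\sum_{i=1}^n(\alpha-r_i)_+\le\sum_{i=1}^n|\widehat r_i-r_i|.$$

*Proof.* The constraint (4) gives

$$T|R|\le\sum_{i=1}^n(r_i-\widehat r_i)_+.$$

The set $\{i:\widehat r_i\le\alpha\}$ is an initial segment satisfying Eq. (4), so it is contained in $R$. Thus $(\alpha-r_i)_+\le(\widehat r_i-r_i)_+$ for $i\notin R$, while $(\alpha-r_i)_+\le1$ for $i\in R$. Hence

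$$\sum_{i=1}^n(\alpha-r_i)_+\le|R|+\sum_{i=1}^n(\widehat r_i-r_i)_+.$$

Multiply by $T$, then use the first inequality and $T\le1$. □

### A.5 Proof of the finite-sample FDR bound

*Proof of Theorem 1.* Suppose that $p=0$. Then Eq. (2) gives $f_1\ge rf\ge\alpha f/2\ge\lambda f_0$ almost everywhere, with $\lambda=\alpha\pi/2\in(0,1)$. So $(f_1-\lambda f_0)/(1-\lambda)$ is a density, contrary to Assumption 2. Hence $p>0$.

Let $Q=n^{-1}\sum_i(\alpha-r(W_i))_+$ and $q=\mathbb EQ\ge\alpha p/2$. As $Q$ averages $n$ IID variables in $[0,1]$, we have $\mathbb E|Q-q|\le n^{-1/2}$. Given the reference sample and all candidate scores, $Z_i$ has mean $r(W_i)$ by Assumption 1, and $R$ does not use the labels. Therefore

$$\mathrm{FDR}(R)=\mathbb E\left[\frac{\sum_{i\in R}r(W_i)}{|R|\vee1}\right]\le\alpha+\mathbb ET.$$

Since $T\in[0,1]$, we have $qT\le QT+|Q-q|$. Applying Lemmas 4, 3 and 2 in turn gives

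$$q\,\mathbb ET\le10\,\mathbb E|\widehat\pi-\pi|+20Lv^2h^2+\frac{90B}{\sqrt{Nh}}+\frac1{\sqrt n}. \tag{10}$$

The last term is at most $B/\sqrt{Nh}$, because $B\ge1$ and $h\le1$.

By Eq. (8), $\Pr\{\delta+\delta_0>x\}\le4e^{-Nx^2/2}$. Integrating over $x>0$ gives $\mathbb E(\delta+\delta_0)\le6N^{-1/2}$. Since $\pi-\widehat\pi\le1$, the two parts of Lemma 1 yield

$$\mathbb E|\widehat\pi-\pi|\le\frac7\pi\cdot\frac{\tau_n+N^{-1/2}}{\kappa}+4e^{-N\tau_n^2/2}.$$

Substitute this into Eq. (10) and divide by $q\ge\alpha p/2$. We obtain

$$\mathbb ET\le\frac2{\alpha p}\left\{\frac{70}\pi\cdot\frac{\tau_n+N^{-1/2}}\kappa+20Lv^2h^2+\frac{91B}{\sqrt{Nh}}+40e^{-N\tau_n^2/2}\right\},$$

which implies Eq. (6) with the stated $C$. Under the limiting conditions of the theorem, $C$ and $\kappa$ are fixed and all four error terms tend to zero. This proves the asymptotic statement. □
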